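# MAJORIZING SEQUENCES AS MONOTONE NEWTON SEQUENCES: A SHORT PROOF OF A SEMILOCAL CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ezquerro, González and Hernández on Newton's method in Banach spaces, which assumes that $\|F''(x)\|\le\omega(\|x\|)$, with $\omega$ continuous and non-decreasing, together with Kantorovich-type conditions on the starting point. If $X\times\mathbb R$ is ordered by the cone $\|x\|\le t$, the iterates and their majorizing sequence form a single Newton sequence for a convex operator. Convergence, the error bound and both uniqueness statements then follow, with one induction, from the fact that a convex operator lies above its tangents. On the boundary of its domain, $F$ is defined by continuity.

*Keywords:* Newton's method, semilocal convergence, majorizing sequence, monotone convergence, ordered Banach space.

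*AMS classification:* 45G10, 47H07, 65J15.

## §1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subseteq X$ be non-empty, open and convex, and let $F:\Omega\to Y$ be twice continuously differentiable. We are concerned with the equation

$$F(x)=0 \tag{1}$$

and with its solution, from a given $x_0\in\Omega$, by Newton's method:

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\quad n=0,1,2,\ldots \tag{2}$$

The classical theorem of Kantorovich [10] asks for a constant bound on $F''$. Hernández [9] studied the weaker condition

$$\|F''(x)\|\le\omega(\|x\|),\quad x\in\Omega, \tag{3}$$

with $\omega$ continuous and non-decreasing. Under (3) and conditions on $x_0$, Ezquerro, González and Hernández [6, Theorem 4] obtain the convergence of (2), an error bound and a domain of uniqueness. They do so by constructing a majorizing sequence, that is, a real sequence $\{t_n\}$ with $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ for all $n$. Their proof consists of two scalar lemmas, an induction on five statements, an estimate showing that the limit solves (1), and two different uniqueness arguments.

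Other proofs of Kantorovich-type theorems are given in [3, 7, 8, 11]. The simplest we know, and the closest to ours, is that of Ferreira and Svaiter, written in [7] for a general majorant function and in [8] for the Lipschitz case. They first study the scalar sequence. They then combine bounds for $[F'(x)]^{-1}$ and for the linearization error to construct an invariant set for (2). A further error estimate and another induction give uniqueness.

In this paper we replace these stages by one argument. Order $X\times\mathbb R$ by

$$(x,t)\preceq(y,s)\quad\Longleftrightarrow\quad\|y-x\|\le s-t. \tag{4}$$

Then $\{t_n\}$ majorizes $\{x_n\}$ exactly when the pairs $(x_n,t_n)$ are non-decreasing. Our observation is that these pairs are the Newton iterates of an operator which (3) makes *convex* for the order (4). So we can reason as for a convex decreasing function of one real variable:

> The graph lies above its tangents. Hence, from a point where the function is non-negative, a Newton step moves forward, keeps the function non-negative and does not pass any zero.

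The first of these three conclusions gives convergence and the error bound, the second shows that the limit solves (1), and the third gives uniqueness. The two usual bounds become statements about signs (Lemma 1), and we never have to multiply them or match them with scalar identities. Neither $\{t_n\}$ nor uniqueness needs an induction of its own, and a double zero of the majorant function needs no special treatment.

The ingredients have a history. Monotone convergence of Newton's method for convex operators in ordered spaces goes back to Baluev [1] and was developed by Ortega and Rheinboldt [12] and Vandergraft [13]. The order (4) is of Bishop–Phelps type and appears in Ekeland's variational principle [5]. Baranga [2] and Edalat and Heckmann [4] use such orders to derive the contraction principle. The step that excludes solutions from an annulus follows [8, Corollary 12]. What we have not found in the literature is the reduction of the majorant theorem to the monotone argument. No result of these works is used below: Taylor's formula and the Neumann series suffice.

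We write $B(x,\rho)$ and $\overline{B(x,\rho)}$ for the open and closed balls of centre $x$ and radius $\rho$. Complex spaces are regarded as real ones.

## §2. Semilocal convergence

The conditions of [6] on the operator are:

$(C_1)$ $\Gamma_0=[F'(x_0)]^{-1}$ exists and $\|\Gamma_0\|\le\beta$,

$(C_2)$ $\|\Gamma_0F(x_0)\|\le\eta$,

$(C_3)$ inequality (3) holds for a continuous non-decreasing function $\omega:[0,\infty)\to\mathbb R$.

Fix $t_0\ge\|x_0\|$ and put

$$f(t)=\int_{t_0}^t\int_{t_0}^\theta\omega(\xi)\,d\xi\,d\theta-\frac{t-t_0}{\beta}+\frac\eta\beta\quad(t\ge t_0),\qquad t_{n+1}=t_n-\frac{f(t_n)}{f'(t_n)}. \tag{5}$$

The condition on $f$ is:

$(C_4)$ $f'$ has a zero $\alpha$, and $f(\alpha)\le0$.

The function $f$ is convex, since $f''=\omega\ge\omega(\|x_0\|)\ge0$ on $[t_0,\infty)$. If $f'(a)=0$, then $\int_{t_0}^a\omega=1/\beta$, so $\omega>0$ on $[a,\infty)$. Hence $f'<0$ before $\alpha$, $f'>0$ after $\alpha$, and $f(t)\to\infty$ as $t\to\infty$. As $f(t_0)\ge0$, the zeros of $f$ are two possibly equal numbers $t^*\le\alpha\le t^{**}$, and $f<0$ between them. Put

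$$R=t^*-t_0,\qquad r=t^{**}-t_0.$$

These are the radii of [6]. Indeed, $r$ is defined there as the largest positive zero of

$$\int_R^t\int_{t_0}^{t_0+u}\omega(\xi)\,d\xi\,du-\frac{t-R}{\beta}=\int_R^tf'(t_0+u)\,du=f(t_0+t).$$

The last condition is:

$(C_5)$ $B(x_0,R)\subseteq\Omega$.

As this ball is open, the limit of (2) may lie on the boundary of $\Omega$. For example, $F(x)=(1-x)^2/2$ on $\Omega=(-1,1)$ satisfies all the conditions with $x_0=t_0=0$, $\beta=1$, $\eta=1/2$ and $\omega\equiv1$, and $x_n\to1$. The statement in [6] therefore needs the following convention. By (3) and the convexity of $\Omega$, both $F'$ and $F$ are Lipschitz on bounded subsets of $\Omega$, so they extend continuously to $\overline\Omega$, and *we denote the extensions by the same symbols*. If $\overline{B(x_0,R)}\subseteq\Omega$, the convention is not needed.

We now pass to $X\times\mathbb R$, with the maximum norm. The order (4) is defined by the closed convex cone

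$$K=\{(h,a):\|h\|\le a\},$$

in the sense that $z\preceq w$ means $w-z\in K$. A linear operator is called *positive* if it maps $K$ into $K$. Let $z_0=(x_0,t_0)$, which lies in $K$, and define

$$\Phi(x,t)=\big(-\Gamma_0F(x),\ \beta f(t)\big)\quad\text{on the convex set}\quad D=\{(x,t)\succeq z_0:\ x\in\overline\Omega\}.$$

Then $\Phi'(x,t)(h,a)=(-\Gamma_0F'(x)h,\ \beta f'(t)a)$. Thus Newton's method for $\Phi$, started at $z_0$, generates precisely the pairs $z_n=(x_n,t_n)$ given by (2) and (5). Moreover, by $(C_1)$, $(C_2)$ and (5),

$$\Phi'(z_0)=-I,\qquad\Phi(z_0)=(-\Gamma_0F(x_0),\eta)\succeq0. \tag{6}$$

The first lemma says that $\Phi$ behaves like a convex function whose slope is negative for $t<\alpha$.

**Lemma 1.** *Suppose that $(C_1)$–$(C_4)$ hold and let $z=(x,t)\in D$. Then:*

*a) $\Phi(w)\succeq\Phi(z)+\Phi'(z)(w-z)$ for every $w\in D$ with $w\succeq z$.*

*b) If $t<\alpha$, then $-\Phi'(z)$ has a bounded positive inverse.*

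*Proof.* Let $(u,s)\in D$ with $u\in\Omega$. Since $(u,s)\succeq z_0\succeq0$, we have $\|u\|\le s$. So, for $(h,a),(k,b)\in K$,

$$\|\Gamma_0F''(u)(h,k)\|\le\beta\,\omega(s)\,ab=\beta f''(s)\,ab.$$

In other words, $\Phi''(u,s)$ maps $K\times K$ into $K$. Therefore, if $z\preceq w$ are points of $D$ with first components in $\Omega$, and $v\in K$,

$$\Phi(w)-\Phi(z)-\Phi'(z)(w-z)=\int_0^1(1-\tau)\,\Phi''(z+\tau(w-z))(w-z,w-z)\,d\tau\in K, \tag{7}$$

$$(\Phi'(w)-\Phi'(z))v=\int_0^1\Phi''(z+\tau(w-z))(w-z,v)\,d\tau\in K. \tag{8}$$

The left-hand sides lie in $K$ for all $z\preceq w$ in $D$: apply the above to $z_0+\lambda(z-z_0)$ and $z_0+\lambda(w-z_0)$, and let $\lambda\uparrow1$. This proves a).

By (6) and (8), the operator $P=I+\Phi'(z)=\Phi'(z)-\Phi'(z_0)$ is positive. It has the form $P(h,a)=(Ah,qa)$, where $q=1+\beta f'(t)\in[0,1)$ if $t<\alpha$. From $P(h,\|h\|)\in K$ we read $\|A\|\le q$, so $\|P\|<1$. Hence $-\Phi'(z)=I-P$ has the inverse $\sum_{j\ge0}P^j$, which is positive. □

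The second lemma is the one-variable argument of the introduction.

**Lemma 2.** *Suppose that $(C_1)$–$(C_5)$ hold. Then $\{z_n\}$ is well defined and non-decreasing and, for all $n\ge0$,*

$[I_n]$ *$z_n\in D$, $t_n\le t^*$ and $t_n<\alpha$,*

$[II_n]$ *$\Phi(z_n)\succeq0$,*

$[III_n]$ *$z_n\preceq w$ for every zero $w$ of $\Phi$ in $D$.*

*Proof.* The case $n=0$ follows from (6) and the definitions. Assume the three statements for some $n$. By Lemma 1 b), $z_{n+1}$ is defined and

$$z_{n+1}-z_n=[-\Phi'(z_n)]^{-1}\Phi(z_n)\succeq0.$$

The tangent to $f$ at $t_n$ has negative slope and vanishes at $t_{n+1}$. It lies below the graph of $f$, and strictly below at $\alpha$, where the slopes differ. As $f(t^*)=0$ and $f(\alpha)\le0$, we get $t_{n+1}\le t^*$ and $t_{n+1}<\alpha$. Since $z_{n+1}\succeq z_0$, it follows that $x_{n+1}\in\overline{B(x_0,R)}\subseteq\overline\Omega$. This gives $[I_{n+1}]$.

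By the definition of $z_{n+1}$, Lemma 1 a) at $z_n$ reads

$$\Phi(w)\succeq\Phi'(z_n)(w-z_{n+1}),\qquad w\in D,\ w\succeq z_n.$$

Taking $w=z_{n+1}$ gives $[II_{n+1}]$. Taking for $w$ a zero of $\Phi$ in $D$, as $[III_n]$ allows, gives $-\Phi'(z_n)(w-z_{n+1})\succeq0$. We apply the positive operator $[-\Phi'(z_n)]^{-1}$ and obtain $[III_{n+1}]$. □

Theorem 4 of [6] now follows by writing the lemmas in coordinates.

**Theorem 3.** *Let $X$ and $Y$ be Banach spaces, $\Omega\subseteq X$ a non-empty open convex set, and $F:\Omega\to Y$ twice continuously differentiable. Suppose that $\|x_0\|\le t_0$ and that $(C_1)$–$(C_5)$ hold, and extend $F$ and $F'$ to $\overline\Omega$ by continuity. Then the sequence (2) is well defined and converges to a solution $x^*$ of (1). All the $x_n$ and $x^*$ lie in $\overline{B(x_0,R)}$, and*

$$\|x^*-x_n\|\le t^*-t_n,\quad n\ge0.$$

*Equation (1) has no other solution in $B(x_0,r)\cap\Omega$ if $r>R$, and no other solution in $\overline{B(x_0,R)}$ if $r=R$.*

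*Proof.* By Lemma 2, $\{t_n\}$ is non-decreasing and bounded by $t^*$. Since $f(t_n)=-f'(t_n)(t_{n+1}-t_n)\to0$, its limit is $t^*$. For $m\ge n$, the relation $z_n\preceq z_m$ says that

$$\|x_m-x_n\|\le t_m-t_n.$$

So $\{x_n\}$ stays in $\overline{B(x_0,R)}$ and converges to a point $x^*$ of this ball, with $\|x^*-x_n\|\le t^*-t_n$. Statement $[II_n]$ says that $\|\Gamma_0F(x_n)\|\le\beta f(t_n)$, whence $F(x^*)=0$.

Let $y\in\overline\Omega$ be a solution with $\|y-x_0\|<r$ or $\|y-x_0\|\le R$. Put $s=t_0+\|y-x_0\|$, so that $w=(y,s)\in D$. By (6) and Lemma 1 a) at $z_0$,

$$0\preceq\Phi(z_0)\preceq\Phi(w)+w-z_0=\big(y-x_0,\ \|y-x_0\|+\beta f(s)\big).$$

Hence $f(s)\ge0$. As $f<0$ on $(t^*,t^{**})$, we have $s\le t^*$. Then $(y,t^*)$ is a zero of $\Phi$ in $D$, and $[III_n]$ says that $\|y-x_n\|\le t^*-t_n$ for all $n$. Therefore $y=x^*$. □

**Remark 4.** The same proof covers the Lipschitz setting. Suppose that $F$ is only continuously differentiable, and replace $(C_3)$ by $\|\Gamma_0(F'(y)-F'(x))\|\le\beta L\|y-x\|$ on $\Omega$, taking $\omega\equiv L$ in (5). This inequality says directly that $\Phi'(w)-\Phi'(z)$ is positive for $z\preceq w$ in $D$. The left-hand side of (7) equals $\int_0^1[\Phi'(z+\tau(w-z))-\Phi'(z)](w-z)\,d\tau$, so it also lies in $K$. The rest is unchanged.

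## §3. Application to a Hammerstein equation

We illustrate Theorem 3 with the equation considered in [6]:

$$x(s)=1+\int_0^1G(s,t)\Big(|x(t)|^{5/2}+\frac12x(t)^2\Big)\,dt,\quad s\in[0,1], \tag{9}$$

where $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$. We have inserted the absolute value in order to work on $\Omega=C[0,1]$, with the maximum norm. This is harmless, because every solution of (9) satisfies $x\ge1$.

Let $F(x)$ be the left-hand side of (9) minus the right-hand side. Since $\max_s\int_0^1G(s,t)\,dt=1/8$, condition $(C_3)$ holds with

$$\omega(\xi)=\frac18+\frac{15}{32}\sqrt\xi.$$

This agrees with formula (15) of [6]. The numerical computation there uses $1/32$ in place of $15/32$, so its radii are not comparable with those below.

Choose $x_0=0$ and $t_0=0$. Then $F'(x_0)=I$ and $F(x_0)=-1$, so we may take $\beta=\eta=1$, and

$$f(t)=1-t+\frac{t^2}{16}+\frac{t^{5/2}}8.$$

This function is positive at $1.44$ and $2.25$ and negative at $1.45$ and $2.2$. Thus $(C_4)$ holds, with $1.44<R<1.45$ and $2.2<r<2.25$, and $(C_5)$ is trivial.

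By Theorem 3, Newton's method converges from $x_0=0$ to a solution $x^*$ of (9), which is the only solution of norm at most $2.2$. Since $x_1=1$ and $t_1=1$, the error bound for $n=1$ gives $1\le x^*(s)<1.45$ on $[0,1]$.
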